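# Gibbs Samplers from Paraboloidal Surrogates for Transmission Tomography

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Paraboloidal surrogate algorithms reconstruct an image by solving a sequence of penalized weighted least squares (PWLS) problems. We turn these surrogates into Gibbs samplers whose stationary law is exactly the posterior, and show that the samplers obey the optimizer's contraction bound in relative entropy. The construction rests on a general result: if a function $h$ on an interval has parabolic majorizers and an $M$-Lipschitz second derivative, then $e^{-h}$ is an exact Gaussian mixture whose mean curvature exceeds the optimum majorizing curvature by $O(M^{2/3})$. This order is sharp. We then consider any system matrix, any convex penalty, and a bounded convex feasible set on which line integrals are at most $L$. Without background events, the relaxation time is at most $2(e^L-1-L)/L^2+o(1)$ as the blank counts grow, and no ray-by-ray Gaussian augmentation has a smaller worst-case constant. With a bounded background fraction, the posterior need not be log-concave. Nevertheless, for data drawn from the Bayesian model with at least logarithmic blank counts per ray, with high probability $O(\log(\text{total counts}/\epsilon))$ iterations give accuracy $\epsilon$ from any initial image. Each iteration draws one image from a PWLS density. For box constraints and smooth penalties, a separable version needs only scalar draws, at a rate that depends on a condition number.**

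*Keywords*— **Data augmentation, Optimization transfer, Markov chain Monte Carlo, Image reconstruction**

## I. Introduction

Errors in an attenuation map propagate into every emission image corrected with it. A penalized-likelihood estimate does not quantify those errors, whereas samples from the posterior distribution do. It is therefore useful to know whether a posterior sample can be obtained in about as many iterations as the estimate.

Erdoğan and Fessler [1] compute the estimate by replacing the negative log-likelihood of each ray with a tangent parabola that lies above it. They found the least curvature for which this is possible, including in the nonconvex case caused by background events. Their paraboloidal surrogates (PS) method uses calculus in place of the complete data of an EM algorithm. Complete data, however, also provide a Gibbs sampler, and an inequality does not.

The available samplers have other limitations. Metropolis-adjusted Langevin steps need of order $\sqrt p$ iterations for $p$ pixels in the worst case, even for well-conditioned targets [2]. Majorizing curvatures have been used to precondition such steps [3], but the accept/reject test remains. Polylogarithmic bounds for sums of ridge functions hold under an incoherence condition on the matrix [4]. For log-concave targets, the bound for coordinate Gibbs sampling depends on the condition number of the whole problem [5]. The proximal sampler contracts at a dimension-free rate [6], but its subproblem still contains the original likelihood.

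Gaussian complete data are known for special likelihoods. The Pólya–Gamma identity [7] reproduces the optimum parabolas of the logistic loss. The closest earlier work is that of Polson and Scott [8], who match Gaussian mixtures with quadratic envelopes under complete monotonicity or Gaussian deconvolution conditions. For Poisson counts, auxiliary mixture sampling [9] uses an approximating mixture. Mixing bounds for the probit and logistic samplers [10], [11] depend on the design matrix. Meng [12] asked whether surrogates generally arise from missing data, and Sahu and Roberts [13] related EM and Gibbs rates through a Gaussian approximation.

In this paper we construct exact Gaussian complete data for every one-dimensional loss that has parabolic majorizers and a Lipschitz second derivative. The curvature is that of [1] plus a surcharge of optimal order. We then prove an optimization transfer inequality for the resulting sampler, using the shifted chain rule of Altschuler and Chewi [14] and McCann's displacement convexity [15]. Under the assumptions of Section IV, this gives contraction factors that do not depend on the number of pixels, the system matrix or the penalty. Our treatment of nonconvexity uses monotonicity of the gradient about a single point, an idea applied to point estimation in [16], [17].

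Section II states the problem, Section III develops the samplers, and Section IV gives their rates. The longer proofs are in the appendices.

## II. The Problem

The measurements are independent, with

$$y_i\sim\text{Poisson}\{b_ie^{-[A\mu]_i}+r_i\},\qquad i=1,\dots,N,\tag{1}$$

where $\mu\in\mathbb R^p$ is the attenuation map, $b_i>0$ is the blank count and $r_i\ge0$ is the mean background. Ray $i$ contributes

$$h_i(l)=b_ie^{-l}+r_i-y_i\log(b_ie^{-l}+r_i),\qquad l\in I=[0,\infty),\tag{2}$$

to the negative log-likelihood. We wish to sample the posterior density

$$\pi(\mu)\propto e^{-\Phi(\mu)}\ \text{ on }\Omega,\qquad \Phi(\mu)=\sum_{i=1}^N h_i([A\mu]_i)+\beta R(\mu).\tag{3}$$

Section III also allows other $C^2$ functions $h_i$ with bounded second derivatives on a closed interval $I$. Throughout, we assume:

- $\Omega$ is closed and convex with nonempty interior, and $[A\mu]_i\in I$ on $\Omega$.
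- No row of $A$ is zero, $\beta\ge0$, and $R$ is convex and continuous.
- $\Phi(\mu)\ge c_1\|\mu\|^2-c_2$ on $\Omega$ for some constants $c_1>0$ and $c_2$. This is automatic when $\Omega$ is bounded.

We drop the index $i$ when discussing one ray. Define

$$G_h(l,x)=2\int_0^1(1-s)\,\ddot h(l+s(x-l))\,ds,$$

so that $h(x)=h(l)+\dot h(l)(x-l)+\frac12G_h(l,x)(x-l)^2$. The least nonnegative curvature of a parabola that is tangent at $l$ and majorizes $h$ on $I$ is

$$c^*(l)=\Big[\sup_{x\in I}G_h(l,x)\Big]_+ .\tag{4}$$

For (2), it is shown in [1] that $c^*(l)=[G_h(l,0)]_+$.

Writing $s=be^{-l}$ and $\eta=s/(s+r)$, we have $\dot h=y\eta-s$ and $\dot\eta=-\eta(1-\eta)$. Hence, for $l\ge0$,

$$-y/4\le\ddot h\le b,\qquad |h^{(3)}|\le M,\tag{5}$$

where we take $M=b+y$ if $r>0$ and $M=b$ if $r=0$.

## III. Paraboloidal Surrogates Samplers

### A. Gaussian Augmentations

A *Gaussian augmentation* of $h$ on $I$ is a representation

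$$e^{-h(l)}=\int e^{-v_z(l)}\,m(dz),\qquad l\in I,\tag{6}$$

where $m$ is a positive measure and each $v_z$ is a parabola with curvature $w_z\ge0$. The latent variable $z$ has density $k(z|l)=e^{h(l)-v_z(l)}$ with respect to $m$. The *mean curvature* is

$$c(l)=\int w_z\,k(z|l)\,m(dz).$$

We write KL for relative entropy.

*Lemma 1:* If $l$ is interior to $I$ and $c(l)<\infty$, then for all $x\in I$,

$$\mathrm{KL}\big(k(\cdot|l)\,\|\,k(\cdot|x)\big)=\tfrac12\big(c(l)-G_h(l,x)\big)(x-l)^2.\tag{7}$$

In particular, $c(l)\ge c^*(l)$.

*Proof:* With $S_z=\dot v_z(l)-\dot h(l)$,

$$\log\frac{k(z|l)}{k(z|x)}=S_z(x-l)+\tfrac12\big(w_z-G_h(l,x)\big)(x-l)^2.\tag{8}$$

The negative part of the left side is integrable under $k(\cdot|l)$. Taking $x$ on each side of $l$ shows that $S_z$ is integrable. The mean of (8) is nonnegative for $x$ on both sides of $l$, so $S_z$ has mean zero. ■

The right side of (7) is the gap between $h$ and its tangent parabola of curvature $c(l)$. That parabola is thus the E-step of the augmentation.

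### B. Nearly Optimum Curvature

*Theorem 1:* There are absolute constants $K\ge1$ and $K_0>0$ with the following properties.

(a) Suppose $\ddot h$ is $M$-Lipschitz on $I$, with $M>0$, and $c^*$ is finite. Then $h$ has a Gaussian augmentation with $w_z>0$ and

$$c(l)\le c^*(l)+KM^{2/3}\qquad\text{for all } l\in I.\tag{9}$$

(b) Let $h$ be given by (2) with $r=0$ and $b\ge1$. Every Gaussian augmentation of $h$ on $[0,1]$ satisfies

$$\sup_{0<l<1}\big(c(l)-c^*(l)\big)\ge K_0\,b^{2/3}.$$

The proof is in Appendix A. Without background, $c^*$ is proportional to $b$. The optimum curvature is then unattainable, but on bounded intervals it can be approached with relative error $O(b^{-1/3})$.

The latent variable in (a) consists of one real number and a Poisson process with a bounded expected number of points. Its law is specified by one-dimensional integrals that involve only that ray's data. We treat a draw from it as one scalar operation. The samplers below use these augmentations unless stated otherwise.

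### C. The PS Sampler

The sampler alternates two steps:

```
for each iteration n
    for each ray i, independently draw z_i from k_i( . | [A mu^n]_i )
    draw mu^(n+1) from the density on Omega proportional to
        exp( - sum_i v_{z_i}([A mu]_i) - beta R(mu) )
end
```

By (6), these are the two conditionals of a joint law whose image marginal is $\pi$. Thus $\pi$ is exactly stationary, with no accept/reject step.

The exponent in the second step is a PWLS cost. If $\Omega=\mathbb R^p$ and $R$ is quadratic, the draw is one linear solve with a randomly perturbed right side. In general it is a log-concave sampling problem. We count it as one iteration, just as the rate analysis in [1] assumes that the surrogate is minimized exactly. The next version avoids this subproblem.

### D. The Separable Sampler

Let $\Omega$ be a box and $R(\mu)=\sum_k\psi_k([C\mu]_k)$, where each $\psi_k$ is convex with a bounded Lipschitz second derivative. Treat the terms $\beta\psi_k$ as additional rays, and augment all rays by Theorem 1.

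We then use the Gaussian splitting of Feder and Weinstein [18], which corresponds to De Pierro's convexity inequality [19]. Consider a ray with row $a$, projection $l=a^T\mu$ and drawn curvature $w$. For each $j$ with $a_j\ne0$, put $\alpha_j=|a_j|/\|a\|_1$, draw independent $\xi_j\sim\mathcal N(0,\alpha_j/w)$, and set

$$\zeta_j=a_j\mu_j+\xi_j-\alpha_j\Big(l+\sum_{j'}\xi_{j'}\Big).$$

On the hyperplane $\sum_j\zeta_j=0$, the vector $\zeta$ has density proportional to

$$\exp\Big(-\frac w2\sum_j\frac{(\zeta_j-a_j\mu_j+\alpha_jl)^2}{\alpha_j}\Big)=\exp\Big(\frac w2l^2-\frac w2\sum_j\frac{(\zeta_j-a_j\mu_j)^2}{\alpha_j}\Big),$$

with a normalizing constant free of $\mu$. The term $wl^2/2$ cancels the quadratic term of $v_z(l)$. Given all the $z$'s and $\zeta$'s, the pixels are therefore independent truncated Gaussians, and they can be drawn in parallel.

Nonnegativity is enforced exactly. The work per iteration is proportional to the number of nonzero entries of $A$ and $C$.

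When $\mu$ changes by $u$, the variable $\zeta$ adds

$$\tfrac12c(l)\Big[\sum_j|a_j|\,\|a\|_1u_j^2-(a^Tu)^2\Big]$$

to the relative entropy (7). The E-step is thus a separable paraboloid as in [20], with curvatures

$$d_j(\mu)=\sum_i|a_{ij}|\,\|a_i\|_1\,c_i(a_i^T\mu),\tag{10}$$

where the sum includes the penalty rows.

### E. Convergence and Convergence Rate

Let $F$ be the part of $\Phi$ that is replaced by a paraboloid, and let $J(\mu)$ be the curvature matrix of that paraboloid:

- For the PS sampler, $F(\mu)=\sum_ih_i([A\mu]_i)$ and $J(\mu)=A^T\mathrm{diag}\big(c_i([A\mu]_i)\big)A$.
- For the separable sampler, $F=\Phi$ and $J(\mu)=\mathrm{diag}(d_j(\mu))$.

In both cases $\Phi-F$ is convex. Define

$$B(\nu,\mu)=F(\nu)-F(\mu)-\nabla F(\mu)^T(\nu-\mu).$$

Let $k_\mu$ be the joint law of all latent variables given $\mu$. Relative entropy adds over independent rays, so for interior $\mu$,

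$$D(\mu,\nu)\triangleq\mathrm{KL}(k_\mu\|k_\nu)=\tfrac12\|\nu-\mu\|^2_{J(\mu)}-B(\nu,\mu).\tag{11}$$

This is the gap between the surrogate built at $\mu$ and the objective, evaluated at $\nu$. The latent densities are continuous in $\mu$, so Fatou's lemma extends any uniform upper bound on $D$ to boundary points $\mu$.

Let $P^n$ be the law of $\mu^n$. The *relaxation time* is $1/(1-\rho)$, where

$$\rho=\sup_f\frac{\mathrm{Var}\,E[f(\mu)\mid\text{latent variables}]}{\mathrm{Var}\,f(\mu)}$$

is computed in stationarity. This $\rho$ is the largest lag-one autocorrelation and the $L^2$ convergence factor of the chain [21].

*Theorem 2:* Let $\gamma,\tau\in(0,1]$ and let $\Delta\ge0$ be a measurable function on $\Omega$. Suppose that for all interior $\mu$ and all $\nu\in\Omega$,

$$B(\nu,\mu)+(1-\gamma)B(\mu,\nu)\ \ge\ \frac\tau2\|\nu-\mu\|^2_{J(\mu)}-\Delta(\nu).\tag{12}$$

Then, for either sampler and any initial image $\mu^0\in\Omega$,

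$$\mathrm{KL}(P^{n+1}\|\pi)\le(1-\gamma\tau)^n\,E_\pi D(\mu^0,\cdot)+\frac{E_\pi\Delta}{\gamma}.\tag{13}$$

If $\Delta=0$, the relaxation time is at most $1/(\gamma\tau)$.

The proof is in Appendix B. For $\gamma=1$ and $\Delta=0$, condition (12) says that the paraboloid lies below $F$ once its curvature is multiplied by $\tau$. The surrogate at $(1-\tau)\mu+\tau\nu$ is then at most $(1-\tau)\Phi(\mu)+\tau\Phi(\nu)$. By the usual argument (compare [22]), minimizing the surrogate contracts $\Phi-\min\Phi$ by the factor $1-\tau$. Theorem 2 gives the sampler that same factor in every dimension. Values $\gamma<1$ accommodate nonconvex $F$.

## IV. Results

In Theorems 3 and 4, the $h_i$ are given by (2), $\Omega$ is bounded, and $0\le[A\mu]_i\le L$ on $\Omega$. Nothing further is assumed about $A$ or the convex penalty. Let $b_{\min}=\min_ib_i$ and

$$T(L)=\frac{2(e^L-1-L)}{L^2}.$$

*Theorem 3:* Suppose all $r_i=0$.

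(a) Let $T_b=T(L)+Ke^Lb_{\min}^{-1/3}$. For all data $y$, the PS sampler has relaxation time at most $T_b$. From any initial image,

$$\mathrm{KL}(P^{n+1}\|\pi)\le\Big(1-\frac1{T_b}\Big)^n\,\frac{L^2}2\sum_i\big(b_i+Kb_i^{2/3}\big).$$

(b) Take one pixel and one ray, with $A=1$, $\beta=0$ and $\Omega=[0,L]$. Let $b\to\infty$ and $y/b\to e^{-\lambda}$, where $0<\lambda<L$. For any Gaussian augmentations on $[0,L]$, the relaxation times of the corresponding samplers have lower limit at least $T(\lambda)$.

Letting $\lambda\to L$ shows that $T(L)$ is the best worst-case constant for ray-by-ray Gaussian augmentation at high counts. In this sense the curvature found in [1] is optimum for sampling as well. For example, $T(4)\approx6.2$.

With background events, $\Phi$ can be nonconvex. The next theorem concerns data generated by the Bayesian model itself: an image is drawn from the prior proportional to $e^{-\beta R}$ on $\Omega$, and $y$ is then drawn from (1).

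*Theorem 4:* Suppose $r_i\le\varrho b_i$ for all $i$ and $b_{\min}\ge K^3(3+\varrho)^2$. Put

$$\sigma=\frac1{1+\varrho e^L},\qquad V=(2+\varrho)L^2\sum_ib_i,\qquad \delta=2N\exp\Big(-\frac{b_{\min}e^{-2L}}{8(2+\varrho)}\Big).$$

With probability at least $1-\sqrt\delta$ over data generated by the model, the PS sampler satisfies

$$\mathrm{KL}(P^{n+1}\|\pi)\le V\Big[\Big(1-\frac{\sigma^2e^{-L}}{24}\Big)^n+\frac{6\sqrt\delta}{\sigma}\Big]\tag{14}$$

for every initial image and every $n$.

To read this as an iteration count, let $0<\epsilon<1/2$ and $\ell=\log(\sum_ib_i/\epsilon)$. There is a constant $C_1$, depending only on $L$ and $\varrho$, such that if also $b_{\min}\ge C_1\ell$, then with probability at least $1-\epsilon$ the relative entropy is at most $\epsilon$ after $C_1\ell$ iterations.

*Corollary 1:* In the setting of Section III-D, let $d=\sup_\mu\max_jd_j(\mu)$.

(a) If $\Phi$ is $\alpha$-strongly convex, the separable sampler satisfies (13) with $\gamma=1$, $\tau=\alpha/d$ and $\Delta=0$.

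(b) Under the assumptions of Theorem 4, suppose $A^T\mathrm{diag}(b_i)A+\beta\nabla^2R$ has all eigenvalues at least $\alpha>0$ on $\Omega$. Then the conclusion of Theorem 4 holds for the separable sampler, with $V$ replaced by $V+d\,\mathrm{diam}(\Omega)^2$ and with contraction factor

$$1-\frac\sigma6\min\Big\{1,\frac{\sigma e^{-L}\alpha}{2d}\Big\}.$$

The method also applies outside tomography.

*Corollary 2:* For general losses in (3), suppose $0<m_i\le\ddot h_i\le\kappa m_i$ and $\ddot h_i$ is $(\kappa m_i)^{3/2}$-Lipschitz. Whatever the conditioning of $A$, the PS sampler satisfies (13) with $\gamma=1$, $\Delta=0$ and $1/\tau=(1+K)\kappa$.

These four statements are proved in Appendix C.

## V. Conclusion

After a surcharge of sharp order $M^{2/3}$ in curvature, the optimum parabolas for a loss with a Lipschitz second derivative come from exact Gaussian complete data. The resulting Gibbs samplers satisfy a majorization inequality on probability laws, which carries the optimizer's contraction bound over to sampling with no factor for dimension.

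The results have several limits. The constant $K$ is not optimized, and we report no numerical experiments. The matrix-independent rates count exact PWLS draws, while the separable sampler depends on conditioning. Theorem 4 assumes a correctly specified prior and sufficiently high counts. It does not cover arbitrary nonconvex data.

## VI. Appendix A

This appendix proves Theorem 1. The letter $C$ denotes absolute constants, and $N_v$ is the centered normal density with variance $v$.

The first lemma absorbs a bounded smooth error into a Gaussian mixture. Expanding an exponential into Poisson auxiliary variables is a familiar device (see, for example, [23]).

*Lemma 2:* Let $f:\mathbb R\to\mathbb R$ satisfy $|f|,|\dot f|,|\ddot f|\le H$, and let $\ddot f$ be $H$-Lipschitz. Then $-f$ has a Gaussian augmentation with mean curvature at most $12H$.

*Proof:* Put $u_s=f*N_s$, so that $\partial_su_s=\frac12\ddot u_s$. Taylor's formula in $s$ gives

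$$f=u_1-\partial_su_s\big|_{s=1}+\int_0^1s\,\partial_s^2u_s\,ds=m_0*N_1+\int_0^1m_s*N_{s/2}\,ds,$$

where $m_0=f-\ddot f/2$ and $m_s=\frac s4f^{(3)}*\dot N_{s/2}$ for $s>0$. Clearly $|m_0|\le2H$. Since $\|\dot N_{s/2}\|_1=2/\sqrt{\pi s}$, we also have $|m_s|\le H\sqrt s$.

Add $2H$ to $m_0$ and $H\sqrt s$ to $m_s$. This makes them nonnegative and changes $f$ only by a constant. Thus, for a positive measure $\Lambda$,

$$f(l)+\frac{8H}3=\int N_v(l-x)\,\Lambda(dx,dv),$$

$$\int\frac1vN_v(l-x)\,\Lambda(dx,dv)\le4H+\int_0^1\frac2s\,2H\sqrt s\,ds=12H.\tag{15}$$

Expanding the exponential,

$$e^{f(l)}=e^{-8H/3}\sum_{n\ge0}\frac1{n!}\int\prod_{j=1}^nN_{v_j}(l-x_j)\,d\Lambda^{\otimes n}.$$

This has the form (6), with curvature $\sum_j1/v_j$. Given $l$, the points $(x_j,v_j)$ form a Poisson process with intensity $N_v(l-x)\Lambda(dx,dv)$. The mean curvature is therefore the integral in (15). ■

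*Proof of Theorem 1(a):* Rescaling $l$ by $M^{1/3}$ reduces the claim to $M=1$. Extend $h$ quadratically beyond the endpoints of $I$, so that $\ddot h$ is 1-Lipschitz on $\mathbb R$.

*Step 1: Smoothing.* Fix a smooth compactly supported kernel $\varphi$ with integral one and vanishing first and second moments. Set $g=h*\varphi$ and $h_0=h-g$. By Taylor's formula, $h_0$ and its first three derivatives are bounded by $C$ (the third almost everywhere). Also $|g^{(j)}|\le C$ for $j=3,4,5$.

Let $\bar z$ be the point of $I$ nearest to $z$, and put

$$\chi(z)=c^*(\bar z)+|z-\bar z|.$$

The function $G_h$ is $\frac23$-Lipschitz in its first argument, and hence $c^*$ is $\frac23$-Lipschitz. It follows that $\chi$ is 1-Lipschitz, that $\chi(z)\ge G_h(z,l)$ for all $z\in\mathbb R$ and $l\in I$, and that $\chi(z)\ge\ddot h(\bar z)=\ddot h(z)$.

Choose an absolute constant $C_0$ so that $\tilde c=\chi*\varphi+C_0$ satisfies

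$$\chi+1+\sup|\ddot h_0|\ \le\ \tilde c\ \le\ \chi+C.$$

Define $a(z,l)=\tilde c(z)-G_g(z,l)$. All partial derivatives of $a$ of orders one to three are bounded by $C$, and

$$a(z,l)\ge1,\qquad a(z,z)\ge1\qquad(z\in\mathbb R,\ l\in I).\tag{16}$$

*Step 2: Mixing the tangent parabolas.* Let

$$q_z(l)=g(z)+\dot g(z)(l-z)+\tfrac12\tilde c(z)(l-z)^2=g(l)+\tfrac12a(z,l)(l-z)^2.$$

Substituting $z=l+u$, we obtain for $l\in I$

$$\int\sqrt{a(z,z)}\,e^{-q_z(l)}\,dz=e^{-g(l)}Z(l),\tag{17}$$

where

$$Z(l)=\int\omega(u,l)\,du,\qquad\omega(u,l)=\sqrt{a(l+u,l+u)}\;e^{-u^2a(l+u,l)/2}.$$

We bound $Z$ uniformly, even though $a_0=a(l,l)$ may be arbitrarily large. By (16) and the derivative bounds, both $a(l+u,l)/a_0$ and $a(l+u,l+u)/a_0$ lie between $(1+C|u|)^{-1}$ and $1+C|u|$. Put $s=u\sqrt{a_0}$, so that $|u|\le|s|$, and let $\theta(s)=1+C|s|$. Then

$$\theta(s)^{-1/2}e^{-s^2\theta(s)/2}\le\frac{\omega(u,l)}{\sqrt{a_0}}\le\theta(s)^{1/2}e^{-s^2/(2\theta(s))}.$$

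Integrating over $s$ gives

$$Z(l)\ge1/C,\qquad\int(1+u^2)^3\,\omega(u,l)\,du\le C.\tag{18}$$

At fixed $u$, the first three $l$-derivatives of $\log\omega$ are bounded by $C(1+u^2)$. Hence $|\partial_l^j\omega|\le C(1+u^2)^3\omega$ for $j\le3$. The upper bound on $\omega$ justifies differentiation under the integral. By (18), $\log Z$ and its first three derivatives are bounded by $C$ on $I$.

*Step 3: Exact correction.* Put $f=-h_0-\log Z$ on $I$. By (17),

$$e^{-h(l)}=e^{f(l)}\int\sqrt{a(z,z)}\,e^{-q_z(l)}\,dz.$$

Extend $f$ past each finite endpoint by its quadratic Taylor polynomial times a fixed smooth cutoff that equals one near the endpoint. Lemma 2 then applies with $H=C$.

A product of two Gaussian mixtures is a Gaussian mixture. Its two latent variables are independent given $l$, and their curvatures add. The total curvature is at least $\tilde c(z)\ge1$. By (18), its mean is at most

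$$\int\tilde c(l+u)\frac{\omega(u,l)}{Z(l)}\,du+C\le\chi(l)+C=c^*(l)+C.\qquad■$$

*Proof of Theorem 1(b):* Let $\kappa$ be the supremum in the statement, and assume it is finite. Here $\ddot h$ is positive and decreasing, so $c^*(l)=G_h(l,0)$. By (7), the relative entropy of $k(\cdot|l)$ with respect to $k(\cdot|0)$ is at most $\kappa l^2/2$. Pinsker's inequality bounds their total variation distance by $l\sqrt\kappa/2$.

Let $t=b^{-1/3}/4$ and $k_j=k(\cdot|jt)$ for $j=0,1,2,3$. The triangle inequality through $k_0$ gives

$$\int\min(k_1,k_3)\,dm\ge1-2t\sqrt\kappa.$$

Third differences annihilate parabolas. Hence, for every $z$,

$$k_3k_1^3=e^{-\vartheta}k_2^3k_0,\qquad\vartheta=b(1-e^{-t})^3\ge1/512.$$

Taking fourth roots and using Hölder's inequality,

$$\int\min(k_1,k_3)\,dm\le\int k_3^{1/4}k_1^{3/4}\,dm\le e^{-\vartheta/4}.$$

Therefore $2t\sqrt\kappa\ge1-e^{-1/2048}$, which proves the claim. ■

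## VII. Appendix B

This appendix proves Theorem 2. For a law $P$ on images, $Pk$ denotes the resulting law of the latent variables. The first lemma is the shifted chain rule of [14], whose short proof we include.

*Lemma 3:* For any jointly distributed images $X\sim P$ and $X'\sim P'$,

$$\mathrm{KL}(Pk\|\pi k)\le\mathrm{KL}(P'\|\pi)+E\,D(X,X').\tag{19}$$

*Proof:* Let $\Gamma(dx|x')$ be the conditional law of $X$ given $X'$. Consider the two laws

$$P'(dx')\,\Gamma(dx|x')\,k_x(dz)\qquad\text{and}\qquad\pi(dx')\,\Gamma(dx|x')\,k_{x'}(dz).$$

By the chain rule, their relative entropy is the right side of (19). Their $z$-marginals are $Pk$ and $\pi k$, and taking marginals cannot increase relative entropy. ■

Up to a constant, the right side of (19) is the expected surrogate at $X'$, built at $X$, minus the entropy of $X'$. Thus (19) is an optimization transfer inequality in which we may choose any trial image $X'$.

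We use McCann's theorem [15] in the following form. Let $X$ and $Y$ have densities and finite second moments, and couple them so as to minimize $E\|X-Y\|^2$. Then $X_s=(1-s)X+sY$ has a density for $s\in[0,1]$, and its differential entropy is concave in $s$.

*Proof of Theorem 2:* Let $\mathrm{KL}(P\|\pi)<\infty$. By the growth assumption on $\Phi$, both $P$ and $\pi$ have finite second moments, finite entropy and finite mean of $\Phi$. Couple $X\sim P$ and $Y\sim\pi$ optimally, let $P_s$ be the law of $X_s$, and define

$$U(s)=\mathrm{KL}(P_s\|\pi)-E\,B(X_s,Y).$$

The quantity

$$F(X_s)-B(X_s,Y)=F(Y)+(1-s)\nabla F(Y)^T(X-Y)$$

is affine in $s$. Since $\Phi-F$ is convex and the entropy is concave in $s$, the function $U$ is convex. Also $U(1)=0$.

The Hessian of $F$ is bounded and relative entropy is nonnegative, so

$$(1-s)U(0)\ge U(s)\ge-O\big((1-s)^2\big).$$

Letting $s\to1$ gives $U(0)\ge0$. Consequently,

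$$U(\tau)\le(1-\tau)U(0)\le(1-\gamma\tau)U(0).\tag{20}$$

Almost surely $X$ is interior to $\Omega$. Expanding (11) and then applying (12),

$$\begin{aligned}B(X_\tau,Y)+D(X,X_\tau)&=B(X,Y)-\tau\big[B(X,Y)+B(Y,X)\big]+\frac{\tau^2}2\|Y-X\|^2_{J(X)}\\&\le(1-\gamma\tau)B(X,Y)+\tau\Delta(Y).\end{aligned}$$

Take expectations, add (20), and use Lemma 3 with $X'=X_\tau$. This gives

$$\mathrm{KL}(Pk\|\pi k)\le(1-\gamma\tau)\,\mathrm{KL}(P\|\pi)+\tau E_\pi\Delta.\tag{21}$$

The image step maps $P^nk$ to $P^{n+1}$ and $\pi k$ to $\pi$. Hence $\mathrm{KL}(P^{n+1}\|\pi)\le\mathrm{KL}(P^nk\|\pi k)$. Lemma 3 with $X=\mu^0$ and $X'\sim\pi$ gives $\mathrm{KL}(P^1\|\pi)\le E_\pi D(\mu^0,\cdot)$. Iterating (21) proves (13).

Finally, suppose $\Delta=0$. Take $dP=(1+\epsilon f)\,d\pi$, where $f$ is bounded with mean zero. The density of $Pk$ with respect to $\pi k$ is $1+\epsilon E[f|z]$. The terms of order $\epsilon^2$ in (21) give $\mathrm{Var}\,E[f|z]\le(1-\gamma\tau)\mathrm{Var}f$. Bounded functions are dense in $L^2(\pi)$, so $\rho\le1-\gamma\tau$. ■

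## VIII. Appendix C

This appendix proves the statements of Section IV. For the PS sampler, condition (12) is a sum over rays. With $\gamma=1$ and $\Delta=0$, it holds whenever $G_h(l,x)\ge\tau c(l)$ for each ray and all feasible projections $l,x$.

*Proof of Theorem 3(a):* Let $g(u)=2\int_0^1(1-s)e^{-su}ds$. This function is decreasing and log-convex, with $g(0)=1$ and $g(-L)=T(L)$. Since $r=0$,

$$G_h(l,x)=be^{-l}g(x-l),\qquad c^*(l)=be^{-l}g(-l).$$

Log-convexity makes $g(u+L)/g(u)$ nondecreasing in $u$. Therefore, for $l,x\in[0,L]$,

$$\frac{c^*(l)}{G_h(l,x)}\le\frac{g(-l)}{g(L-l)}\le\frac{g(-L)}{g(0)}=T(L).$$

Also $G_h(l,x)\ge be^{-L}$, so (9) gives $c(l)\le T_b\,G_h(l,x)$. Theorem 2 applies with $\tau=1/T_b$. By (7), each ray contributes at most $(b+Kb^{2/3})L^2/2$ to $D$. ■

*Proof of Theorem 3(b):* Let $\lambda_b=\log(b/y)$, which tends to $\lambda$. Under $\pi$, the variable $\sqrt y\,(l-\lambda_b)$ converges to a standard normal with all moments. This follows from Taylor expansion at $\lambda_b$, with domination provided by $\ddot h\ge be^{-L}$.

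Fix $l$ in a small neighborhood of $\lambda$, and put $t=b^{-1/2}$. By Markov's inequality, with probability at least $1-2/b$ under $k(\cdot|l)$, expression (8) is at least $-\log b$ at both $x=0$ and $x=l+t$. Since $G_h\ge0$, this gives

$$\tfrac12(w_z-c^*(l))l^2-S_zl\ge-\log b,\qquad\tfrac12w_zt^2+S_zt\ge-\log b.$$

Eliminating $S_z$,

$$w_z\ge\frac{l}{l+t}\,c^*(l)-\frac{2\log b}{lt}.$$

The last term is $o(b)$, and $c^*/b$ is a fixed positive continuous function. Hence, for each $\epsilon\in(0,1)$, the event $\mathcal E=\{w_z<(1-\epsilon)c^*(\lambda)\}$ has stationary probability tending to zero.

A Gaussian of curvature $w$ restricted to an interval has variance at most $1/w$. Therefore

$$E\,\mathrm{Var}(l|z)\le\frac1{(1-\epsilon)c^*(\lambda)}+E\big[(l-\lambda_b)^2\mathbf 1_{\mathcal E}\big].$$

The last term is $o(1/b)$ by the Cauchy–Schwarz inequality and the fourth moment bound. The relaxation time is at least $\mathrm{Var}(l)/E\,\mathrm{Var}(l|z)$. Since $\mathrm{Var}(l)\sim1/y$ and $c^*(\lambda)/y\to T(\lambda)$, letting $\epsilon\to0$ completes the proof. ■

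*Proof of Theorem 4:* We may assume $\delta<1$. Let $\Omega_0$ be the set of images $\nu\in\Omega$ whose residuals satisfy

$$\big|y_i-b_ie^{-[A\nu]_i}-r_i\big|\le b_ie^{-L}/2\qquad\text{for all }i.$$

A Poisson variable with mean $m$ deviates from it by more than $x$ with probability at most $2e^{-x^2/(2(m+x))}$. The image that generated the data thus lies outside $\Omega_0$ with probability at most $\delta$. Its conditional law given $y$ is $\pi$, so $E_y\,\pi(\Omega\setminus\Omega_0)\le\delta$. By Markov's inequality,

$$\pi(\Omega\setminus\Omega_0)\le\sqrt\delta$$

with probability at least $1-\sqrt\delta$.

Fix such data. Then $\Omega_0$ is nonempty, so $y_i\le(2+\varrho)b_i$. By (5), (9) and the assumption on $b_{\min}$,

$$c_i\le2b_i,\qquad-(1+\varrho)b_i\le\ddot h_i\le b_i.\tag{22}$$

Let $\mu\in\Omega$ and $\nu\in\Omega_0$. For one ray, call their projections $l$ and $x$. Write $s_l=be^{-l}$ and $\xi=y-s_x-r$. Direct calculation gives

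$$\dot h(l)-\dot h(x)=(s_x-s_l)\,\frac{s_l-\xi r/(s_x+r)}{s_l+r}.\tag{23}$$

Since $|\xi|\le s_l/2$ and $s_l/(s_l+r)\ge\sigma$, the fraction lies in $[\sigma/2,3/2]$ for every $l\in[0,L]$.

Let $B_h(l,x)=h(l)-h(x)-\dot h(x)(l-x)$ and

$$W=B_h(l,x)+B_h(x,l)=\big(\dot h(l)-\dot h(x)\big)(l-x).$$

From (23),

$$W\ge\frac\sigma2|s_x-s_l|\,|l-x|\ge\frac\sigma2be^{-L}(l-x)^2.$$

Integrating (23) from $x$ to $l$ gives

$$B_h(l,x)\le\tfrac32|s_x-s_l|\,|l-x|\le3W/\sigma.$$

Using each estimate for one half of $W$,

$$W\ge\frac\sigma6B_h(l,x)+\frac{\sigma e^{-L}}4\,b\,(l-x)^2.\tag{24}$$

Sum over rays and use $c_i\le2b_i$. This proves (12) with $\gamma=\sigma/6$, $\tau=\sigma e^{-L}/4$ and $\Delta(\nu)=0$ for $\nu\in\Omega_0$.

For $\nu\notin\Omega_0$, (22) shows that each ray violates (12) by at most

$$(\gamma/2+\tau+1+\varrho)\,bL^2\le(2+\varrho)bL^2.$$

We may therefore take $\Delta=V\mathbf 1_{\Omega\setminus\Omega_0}$. Equations (7) and (22) also give $D\le V$. Theorem 2 now yields (14). ■

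*Proof of Corollary 1:* Part (a) follows from $B(\nu,\mu)\ge\frac\alpha2\|\nu-\mu\|^2$ and $d_j\le d$.

For (b), let $B_R$ be defined from $R$ as $B$ is from $F$. It is nonnegative by convexity. Put $u=\nu-\mu$ and $\gamma=\sigma/6$. For $\nu\in\Omega_0$, (24) bounds the left side of (12) below by

$$\frac{\sigma e^{-L}}4\sum_ib_i[Au]_i^2+\beta B_R(\nu,\mu)\ \ge\ \frac{\sigma e^{-L}\alpha}4\|u\|^2,$$

where the inequality uses the integral form of Taylor's remainder for $R$. Hence (12) holds on $\Omega_0$ with $\tau=\min\{1,\sigma e^{-L}\alpha/(2d)\}$ and $\Delta=0$. By (22) and $B_R\ge0$, both $D$ and the violation outside $\Omega_0$ are at most $V+d\,\mathrm{diam}(\Omega)^2$. Apply Theorem 2. ■

*Proof of Corollary 2:* Here $G_{h_i}\ge m_i$, while Theorem 1 gives $c_i\le(1+K)\kappa m_i$. Apply Theorem 2. ■

## References

[1] H Erdoğan and J A Fessler, "Monotonic algorithms for transmission tomography," *IEEE Tr. Med. Im.*, vol. 18, no. 9, pp. 801–814, 1999.

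[2] K Wu, S Schmidler, and Y Chen, "Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling," *J. Mach. Learn. Res.*, vol. 23, 2022.

[3] Y Marnissi, E Chouzenoux, A Benazza-Benyahia, and J-C Pesquet, "Majorize–minimize adapted Metropolis–Hastings algorithm," *IEEE Tr. Sig. Proc.*, vol. 68, 2020.

[4] Y T Lee, Z Song, and S S Vempala, "Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities," arXiv:1812.06243, 2018.

[5] F Ascolani, H Lavenant, and G Zanella, "Entropy contraction of the Gibbs sampler under log-concavity," arXiv preprint, 2024.

[6] Y Chen, S Chewi, A Salim, and A Wibisono, "Improved analysis for a proximal algorithm for sampling," in *Proc. Conf. Learning Theory*, 2022.

[7] N G Polson, J G Scott, and J Windle, "Bayesian inference for logistic models using Pólya–Gamma latent variables," *J. Am. Stat. Assoc.*, vol. 108, 2013.

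[8] N G Polson and J G Scott, "Mixtures, envelopes and hierarchical duality," *J. Royal Stat. Soc. Ser. B*, vol. 78, 2016.

[9] S Frühwirth-Schnatter and H Wagner, "Auxiliary mixture sampling for parameter-driven models of time series of counts with applications to state space modelling," *Biometrika*, vol. 93, 2006.

[10] F Ascolani and G Zanella, "Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression," arXiv preprint, 2025.

[11] H Lee and K Zhang, "Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression," arXiv preprint, 2024.

[12] X-L Meng, Discussion of "Optimization transfer using surrogate objective functions," *J. Comp. Graph. Stat.*, vol. 9, no. 1, pp. 35–43, 2000.

[13] S K Sahu and G O Roberts, "On convergence of the EM algorithm and the Gibbs sampler," *Statistics and Computing*, vol. 9, 1999.

[14] J M Altschuler and S Chewi, "Shifted composition I: Harnack and reverse transport inequalities," arXiv preprint, 2023.

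[15] R J McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, pp. 153–179, 1997.

[16] S Fridovich-Keil, F Valdivia, G Wetzstein, B Recht, and M Soltanolkotabi, "Gradient descent provably solves nonlinear tomographic reconstruction," arXiv:2310.03956, 2023.

[17] M Lou, K A Verchand, S Fridovich-Keil, and A Pananjady, "Accurate, provable and fast polychromatic tomographic reconstruction: A variational inequality approach," arXiv:2503.19925, 2025.

[18] M Feder and E Weinstein, "Parameter estimation of superimposed signals using the EM algorithm," *IEEE Tr. Acoust. Sp. Sig. Proc.*, vol. 36, 1988.

[19] A R De Pierro, "On the relation between the ISRA and the EM algorithm for positron emission tomography," *IEEE Tr. Med. Im.*, vol. 12, no. 2, pp. 328–333, 1993.

[20] H Erdoğan and J A Fessler, "Ordered subsets algorithms for transmission tomography," *Phys. Med. Biol.*, vol. 44, 1999.

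[21] J S Liu, W H Wong, and A Kong, "Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes," *Biometrika*, vol. 81, 1994.

[22] J Mairal, "Optimization with first-order surrogate functions," in *Proc. Intl. Conf. Machine Learning*, 2013.

[23] R Zhang and C De Sa, "Poisson-minibatching for Gibbs sampling with convergence rate guarantees," in *Adv. Neural Info. Proc. Systems*, 2019.
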